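# Adaptive Zeroth-Order Optimization for Every $\beta_2$: A $d^2\epsilon^{-6}$ Bound for R-AdaZO and a Separation from ZO-AdaMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) methods optimize from noisy function values alone. R-AdaZO (Shu et al., 2025) is such a method, and differs from ZO-AdaMM by building its second moment from the squared momentum. Its existing guarantee needs $\beta_2\to1$, and for a fixed stability constant it certifies an $\epsilon$-stationary point only after order $d^{23/2}\epsilon^{-8}$ queries. We reanalyze the unchanged update with a long first-moment memory and prove three results. **(I)** Under the same assumptions, for every $\beta_2\in[0,1)$, every fixed stability constant and small $\epsilon$, *$O(d^2\sigma^2L^3\Delta\epsilon^{-6})$ queries suffice* if the output is randomly perturbed, and $\sqrt d$ times as many suffice for the iterates themselves. The first bound matches the known rate for Euclidean $L$-smooth functions, although the gradient here is only $L\sqrt d$-Lipschitz. **(II)** With a larger power of $d$, *the exponent six survives* unbounded function values and an arbitrarily small stability constant. **(III)** In the latter regime *R-AdaZO is polynomially faster than ZO-AdaMM*: it attains $O(T^{-1/6})$, while ZO-AdaMM has worst-case error $\Omega(T^{-1/8})$ for every learning rate, momentum and smoothing radius.

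## 1 Introduction

Zeroth-order optimization is used when a system reveals only its output, or when backpropagation does not fit in memory (Malladi et al., 2023). A finite difference divides the observation noise by a small radius, so the variance of the gradient estimate grows as the target accuracy improves. The way an optimizer handles this variance can therefore change its convergence exponent.

Shu et al. (2025) proposed R-AdaZO, which feeds the squared first moment into the second moment of ZO-AdaMM (Chen et al., 2019). Their main theorem bounds the average gradient norm under coordinate-wise smoothness and bounded, noisy function values. It has three limitations. The implied query complexity is far above that of ZO-SGD. It requires $1-\beta_2$ to vanish, which excludes values such as $\beta_2=0.99$. Finally, the advantage over ZO-AdaMM rests on a comparison of two upper bounds.

We address all three (Sec. 5). The table lists leading terms for reaching $\mathbb E\|\nabla F\|=O(\epsilon)$ under the assumptions of Shu et al., where $C$ bounds the function values, $\sigma^2$ their variance, and $\zeta$ is the stability constant.

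| Method and analysis | Output | Queries |
|---|---|---|
| R-AdaZO, Shu et al., fixed $\zeta$, $\beta_2\to1$ | iterate | $d^{23/2}C^4L^5\Delta\,\zeta^{-1}\epsilon^{-8}$ at best |
| R-AdaZO, Shu et al., tuned $\zeta$, $\beta_2\to1$ | iterate | $d^{13/2}C^2L^3\Delta\,\epsilon^{-6}$ at best |
| ZO-SGD, Euclidean analysis | iterate | $d^{7/2}\sigma^2L^3\Delta\,\epsilon^{-6}$ |
| **R-AdaZO, Thm. 5.6**, fixed $\zeta$, any $\beta_2$ | iterate | $d^{5/2}\sigma^2L^3\Delta\,\epsilon^{-6}$ |
| **R-AdaZO, Thm. 5.6**, fixed $\zeta$, any $\beta_2$ | perturbed iterate | $d^{2}\sigma^2L^3\Delta\,\epsilon^{-6}$ |

Our contributions are as follows:

- We prove the last two rows, with absolute constants and no logarithmic factors (Thm. 5.6).
- We prove an $\epsilon^{-6}$ bound that needs only finite variance and is uniform in $\beta_2$ and $\zeta$ (Thm. 5.4).
- We prove an $\epsilon^{-8}$ lower bound for ZO-AdaMM with small $\zeta$, which separates the two methods (Thm. 5.7, Cor. 5.8).

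## 2 Related Work

Three lines of research bear on our results.

**ZO Optimization with Noisy Values.** When every sample function is smooth, ZO-SGD needs $O(d\epsilon^{-4})$ queries (Ghadimi & Lan, 2013). That assumption is not available here. With noisy values and a Lipschitz gradient, Akhavan et al. (2024) prove $\mathbb E\|\nabla F\|^2=O((d^2/T)^{1/3})$, using Poincaré inequalities to bound the variance. For Euclidean smoothness $\Lambda$, the usual tuning of such an analysis gives $d^2\sigma^2\Lambda^3\Delta\epsilon^{-6}$, and $\Lambda=L\sqrt d$ yields the third row above.

Bounds through the Hessian trace appear in Yue et al. (2023). A recent preprint (arXiv:2612.06907) studies the Gaussian two-point estimator, with exact or noisy values, under a trace-norm bound $\mathcal H$. Our class has $\mathcal H=dL$, so leading terms proportional to $\mathcal H^3$ or $\mathcal H^2\Lambda$ would give $d^3$ or $d^{5/2}$. We have not compared with that preprint's theorems in detail, and claim the exponent $5/2$ as new only for adaptive methods.

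**Adaptive Update Rules.** The squared-momentum update has first-order predecessors in AdaMomentum (Wang et al., 2021) and generalized SignSGD (Crawshaw et al., 2022). Taking $\beta_1$ close to one, and splitting the momentum error into noise and lag, follows Cutkosky & Mehta (2020). Guo et al. (2021) use large momentum to lift restrictions on $\beta_2$. Recent analyses of adaptive ZO methods assume control of sample gradients (Ye & Luo, 2026; Dbouk et al., 2026), so they do not cover our oracle.

**Lower Bounds for Adaptive Methods.** Rare large gradients can drive Adam uphill (Reddi et al., 2018). Ou & Wang (2026) use events of probability $1/T$ for this purpose with AdaGrad, and Kim (2026) shows that a large second moment traps Adam on a constant slope when the learning rate is small. Our lower bound uses these two mechanisms in succession, covers all learning rates, and realizes the noise through function values.

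## 3 Background

We minimize $F(\theta)=\mathbb E_\xi[f(\theta;\xi)]$ over $\mathbb R^d$ from evaluations of $f$. The norm $\|\cdot\|$ is Euclidean, and squares, roots and quotients of vectors act by coordinate. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants in all statements and proofs below.

**ZO Gradient Estimation.** With fresh, independent $\xi_t$ and $u_t\sim\mathrm{Unif}(\mathbb S^{d-1})$, each iteration uses two queries to form
$$g_t=\frac d\mu\big(f(\theta_{t-1}+\mu u_t;\xi_t)-f(\theta_{t-1};\xi_t)\big)u_t. \tag{1}$$
Let $F_\mu(\theta)=\mathbb E_zF(\theta+\mu z)$, where $z$ is uniform on the unit ball $\mathbb B^d$, and let $\mathcal F_t$ be the history through iteration $t$. Then $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla F_\mu(\theta_{t-1})$ (Flaxman et al., 2005).

**Adaptive ZO Optimization.** Given $m_0=0$, $v_0\ge0$ and $\zeta>0$, R-AdaZO performs
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2,\qquad \theta_t=\theta_{t-1}-\frac{\eta\, m_t}{\sqrt{v_t+\zeta}}. \tag{2}$$
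ZO-AdaMM, in the form studied by Shu et al., uses $g_t^2$ in place of $m_t^2$.

**The Existing Guarantee.** For an auxiliary accuracy $\epsilon_0$ and a variance parameter $V$, Thm. 5.9 of Shu et al. bounds the average gradient norm by
$$\frac{(1+\beta_1)\sqrt d}{\sqrt{\beta_1(1-\beta_2)}}\,\epsilon_0^2+\big(\zeta^{1/4}+\sqrt{Vd}\big)\epsilon_0+\mu L\sqrt d .$$
Their proof takes $1-\beta_2\lesssim\epsilon_0^2\mu^2\sqrt\zeta/(C^2d^3)$ and $T\gtrsim d^{3/2}L\Delta\epsilon_0^{-4}$. Making the bound at most $\epsilon$ forces both $\epsilon_0\lesssim\epsilon^2\zeta^{1/4}/(CLd^{5/2})$ and $\epsilon_0\le\epsilon\zeta^{-1/4}$. The first inequality gives the first row of the table, and the product of the two gives the second.

## 4 R-AdaZO with a Long First-Moment Memory

We keep (1) and (2), and change only the tuning and the reported point. Secs. 4.1 and 4.2 are informal.

### 4.1 Role of the Second Moment

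When $m_t$ tracks the gradient, a coordinate lowers the objective by about $\eta m_t^2/\sqrt{v_t+\zeta}$. In R-AdaZO, this same quantity controls the growth of $\sqrt{v_t+\zeta}$. Large denominators are therefore paid for by descent, whatever $\beta_2$ is. In ZO-AdaMM, the raw noise can inflate the denominator at no such cost.

### 4.2 Role of the Smoothing

Coordinate-wise smoothness allows curvature $L\sqrt d$, but only in a few directions. Noise that is spread over all directions should see curvature $O(L)$. The difficulty is that the noise stored in the momentum has already moved the iterate, so it is correlated with the Hessian. We show that smoothing hides most of this displacement, in the sense of relative entropy.

### 4.3 Final Parameters

Put $\Lambda=L\sqrt d$ and fix $\epsilon>0$ with $\epsilon^2\le L\Delta$. Given $\alpha\in(0,1]$ and $\rho\in[1,d^{1/4}]$, define
$$\omega=\zeta+\frac{\epsilon^2}d,\qquad \kappa=\frac1{64\rho^2},\qquad \lambda=\frac{\kappa\alpha}{\Lambda},$$
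and run (2) with
$$\beta_1=1-\alpha,\qquad \mu=\frac{\epsilon}{\rho L},\qquad \eta=\lambda\sqrt\omega,\qquad T=\Big\lceil\frac{\Delta}{\lambda\epsilon^2}\Big\rceil. \tag{3}$$
Then $\Delta\le\lambda T\epsilon^2\le2\Delta$. We allow any $\beta_2\in[0,1)$ and any $v_0\in[0,\epsilon^2/d]^d$ such that
$$\zeta\ge\frac{\epsilon^2}d\qquad\text{or}\qquad(1-\beta_2)T\ge\max_i\ln\frac{\omega}{v_{0,i}+\zeta}. \tag{4}$$
The choice $v_{0,i}=\epsilon^2/d$ satisfies (4) for all $\beta_2$ and $\zeta$. The *perturbed iterate* is $\hat\theta=\theta_{\hat t}+\mu z$, where $\hat t\sim\mathrm{Unif}\{0,\dots,T-1\}$ and $z\sim\mathrm{Unif}(\mathbb B^d)$ are drawn independently. It costs no additional query.

## 5 Theoretical Analysis

We give the assumptions and smoothing estimates (Sec. 5.1), bound the moment estimates along each trajectory (Sec. 5.2), derive the rates (Sec. 5.3), and prove the separation (Sec. 5.4).

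### 5.1 Assumptions and Preliminaries

**Assumption 1.** $F(\theta_0)-\inf F\le\Delta$, and $|\nabla_iF(\theta)-\nabla_iF(\theta')|\le L\|\theta-\theta'\|$ for all $i,\theta,\theta'$.

**Assumption 2.** $\mathbb E_\xi|f(\theta;\xi)-F(\theta)|^2\le\sigma^2$ for all $\theta$.

**Assumption 3.** $|f(\theta;\xi)|\le C$ for all $\theta,\xi$. In this case we take $\Delta\le2C$.

Together, these are the assumptions of Shu et al. Only Lemma 5.5 and Thm. 5.6 use the third. Under Assump. 1, both $\nabla F$ and $\nabla F_\mu$ are $\Lambda$-Lipschitz.

**Lemma 5.1** (proof in Appx. A.1). *Under Assumps. 1 and 2, for every $\theta$ and $t$:*

*(a) $|F(\theta)-F_\mu(\theta)|\le L\mu^2/2$ and $\|\nabla F(\theta)-\nabla F_\mu(\theta)\|\le2\mu Ld^{1/4}$;*

*(b) $\mathbb E_z\|\nabla F(\theta+\mu z)-\nabla F_\mu(\theta)\|^2\le\mu^2L^2$;*

*(c) $\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le2d\|\nabla F_\mu(\theta_{t-1})\|^2+d^2(4\sigma^2/\mu^2+9L^2\mu^2)$.*

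**Remark.** The smoothing error $\mu L\sqrt d$ of the earlier theorem drops to $2\mu Ld^{1/4}$ at an iterate, and to $\mu L$ at a perturbed iterate.

### 5.2 Analysis of the Moment Estimates

**Lemma 5.2** (proof in Appx. A.2). *Fix a coordinate of R-AdaZO, omit its index, and let $w_t=v_t+\zeta$. For all $\beta_2\in[0,1)$, $W\ge w_0$ and $N\ge1$,*
$$\sum_{t=1}^N\big(\sqrt{w_t}-\sqrt W\big)_+\le2\sum_{t=1}^N\frac{(m_t^2+\zeta-W)_+}{\sqrt{w_t}}, \tag{5}$$
$$\sum_{t=1}^N\frac{m_t^2}{w_t}\le2N+\frac{\ln(W/w_0)}{1-\beta_2}+\frac2{\sqrt W}\sum_{t=1}^N\frac{m_t^2}{\sqrt{w_t}}. \tag{6}$$

Write $h_t=\nabla F_\mu(\theta_{t-1})$ and $e_t=g_t-h_t$. We split the first moment as $m_t=a_t+n_t$, with signal, noise and lag
$$a_t=\alpha\sum_{j=1}^t\beta_1^{t-j}h_j,\qquad n_t=\alpha\sum_{j=1}^t\beta_1^{t-j}e_j,\qquad \ell_t=a_t-h_t .$$
Let $Q_t$ be the diagonal matrix with entries $Q_{t,i}=\sqrt{\omega/(v_{t,i}+\zeta)}$, and let $p_t=Q_tm_t$. Then $\theta_t=\theta_{t-1}-\lambda p_t$. Set $A_N=\sum_{t\le N}\langle m_t,p_t\rangle$ and $B_N=\sum_{t\le N}\|p_t\|^2$.

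**Lemma 5.3** (proof in Appx. A.3). *Under Assump. 1, (3) and (4), every trajectory satisfies, for all $N\le T$,*
$$B_N\le2A_N+6T\epsilon^2,\qquad F_\mu(\theta_N)-\inf F_\mu+\frac\lambda2A_N\le8\Delta+4\lambda\sum_{t\le N}\|n_t\|^2 .$$

**Remark.** These inequalities are deterministic. We never need to decorrelate $v_t$ from the current noise, which is the step that required $\beta_2\to1$ in the earlier proof.

### 5.3 Convergence Analysis

**Theorem 5.4** (proof in Appx. A.4). *Let Assumps. 1 and 2 hold, and let $\beta_2\in[0,1)$ and $\zeta>0$. Use (3) and (4) with $\rho=1$ and*
$$\alpha=\frac{\epsilon^2}{d^2(4\sigma^2L^2/\epsilon^2+9\epsilon^2)+64d\Lambda\Delta}.$$
*Then*
$$T\lesssim\frac{d^{5/2}\sigma^2L^3\Delta}{\epsilon^6}+\frac{d^2L^2\Delta^2}{\epsilon^4}+\frac{d^{5/2}L\Delta}{\epsilon^2},$$
*and R-AdaZO satisfies*
$$\mathbb E\|\nabla F(\hat\theta)\|_1\lesssim\sqrt d\,\epsilon,\qquad \mathbb E\|\nabla F(\hat\theta)\|\lesssim\epsilon\Big(1+\frac{\epsilon}{\sqrt\omega}\Big).$$
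*Both bounds also hold with $\nabla F_\mu(\theta_{\hat t})$ in place of $\nabla F(\hat\theta)$.*

**Remark.** The Euclidean bound is $O(\epsilon)$ for $\zeta\ge\epsilon^2$, and $O(\sqrt d\,\epsilon)$ for every $\zeta$.

To remove another factor $\sqrt d$, we shorten the memory. Under Assump. 3, set
$$\bar\sigma^2=\min\Big\{C^2,\ \sigma^2+\epsilon\, d^{1/4}\sqrt{C^3/L}\Big\},\qquad \alpha=\frac{\epsilon^4}{32\,d^{3/2}\bar\sigma^2L^2}. \tag{7}$$
The Hessian $H(y)$ of $F$ exists and is symmetric almost everywhere, and we set it to zero elsewhere. Its rows have norm at most $L$, so $\|H\|_F\le\Lambda$. Hence $M(y)=(H(y)^2)^{1/2}/\Lambda$ satisfies
$$0\preceq M(y)\preceq I,\qquad \operatorname{tr}M(y)\le\sqrt d. \tag{8}$$
With $\tau\sim\mathrm{Unif}[0,1]$ and $z\sim\mathrm{Unif}(\mathbb B^d)$ independent of each other and of the run, define
$$Y_t=\theta_{t-1}+\tau(\theta_t-\theta_{t-1})+\mu z,\qquad J_t=\mathbb E_{\tau,z}\big[n_t^\top M(Y_t)n_t\big].$$

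**Lemma 5.5** (proof in Appx. A.5). *Under Assumps. 1–3, (3), (4) and (7), we have $\sum_{t\le T}\mathbb EJ_t\lesssim T\rho^2\epsilon^2$.*

**Remark.** The trivial estimate $J_t\le\|n_t\|^2$ would lose a factor $\sqrt d$. The proof combines the change-of-measure method of Russo & Zou (2016) with the Gaussian linearization of quadratic forms used by Hsu et al. (2012).

**Theorem 5.6** (Main result; proof in Appx. A.6). *Let Assumps. 1–3 hold, and let $\beta_2\in[0,1)$, $\rho\in[1,d^{1/4}]$ and $v_0\in[0,\epsilon^2/d]^d$. Suppose that $\epsilon^2\le L\Delta$ and*
$$\zeta\ge\rho^4\epsilon^2\ln^2\!\big(8dCL/\epsilon^2\big). \tag{9}$$
*With the parameters (3) and (7), R-AdaZO runs for*
$$T=\Big\lceil\frac{2048\,\rho^2d^2\bar\sigma^2L^3\Delta}{\epsilon^6}\Big\rceil$$
*iterations and satisfies*
$$\mathbb E\|\nabla F(\hat\theta)\|\lesssim\epsilon,\qquad \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|\lesssim\frac{d^{1/4}}{\rho}\,\epsilon .$$

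**Remark.** For any fixed $\zeta>0$, condition (9) holds for all small $\epsilon$. Moreover $\bar\sigma\le C$ always, and $\bar\sigma\to\sigma$ as $\epsilon\to0$. Taking $\rho=1$ gives the $d^2$ bound. Taking $\rho=d^{1/4}$ gives the $d^{5/2}$ bound for exactly the criterion of Shu et al. Under (9), the noise in a coordinate of $m_t$ is typically below $\sqrt\zeta$, so normalization acts mainly on large gradient coordinates. Thm. 5.4 covers the fully normalized regime.

### 5.4 Separation from ZO-AdaMM

Let $\mathcal P$ be the set of problems satisfying Assumps. 1 and 2 with $d=1$, $\theta_0=0$ and $L=\sigma=\Delta=1$.

**Theorem 5.7** (proof in Appx. A.7). *There are absolute constants $c,T_0>0$ such that the following holds for $T\ge T_0$. Let $\eta,\mu,\zeta>0$, $v_0\ge0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1-1/T]$ be arbitrary, subject to $\zeta+v_0\le T^{-3/4}$. Then on some problem in $\mathcal P$, ZO-AdaMM with the estimator (1) satisfies*
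$$\frac1T\sum_{t=0}^{T-1}\mathbb E|F'(\theta_t)|\ge c\,T^{-1/8}.$$

**Corollary 5.8.** *For large $T$, give both methods $\zeta=v_0=1/T$ and any $\beta_2\le1-(\ln T)/T$, and tune $(\eta,\beta_1,\mu)$ separately for each. The worst-case average gradient norm over $\mathcal P$ is $O(T^{-1/6})$ for R-AdaZO and $\Omega(T^{-1/8})$ for ZO-AdaMM.*

*Proof.* Choose $\epsilon\asymp T^{-1/6}$ so that the horizon in Thm. 5.4 equals $T$. Then $v_0\le\epsilon^2\le\omega$, and (4) holds because $\omega/(v_0+\zeta)\le T$. Apply Thm. 5.4 to $\nabla F_\mu(\theta_{\hat t})$, then Lemma 5.1(a). The lower bound is Thm. 5.7. ∎

**Remark.** The hard problem depends on the horizon and the hyperparameters. It uses rare large noise, so the separation concerns the finite-variance class. Some restriction on $\zeta$ is unavoidable, since both methods become momentum ZO-SGD as $\zeta\to\infty$ with $\eta/\sqrt\zeta$ fixed.

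## 6 Conclusion

With a long first-moment memory and a perturbed output, R-AdaZO attains the Euclidean rate $d^2\epsilon^{-6}$ under coordinate-wise smoothness, for every $\beta_2$. For small stability constants, its second moment gives a better convergence exponent than that of ZO-AdaMM. Our tuning requires $\beta_1\to1$ and knowledge of the problem constants. We do not prove a matching lower bound for all algorithms, nor the $d^2$ bound without Assump. 3 or (9).

## Appendix A Proofs

We repeatedly use the fact that a function $\phi$ with $K$-Lipschitz gradient satisfies
$$\|\nabla\phi\|^2\le2K(\phi-\inf\phi). \tag{10}$$
Sums over $t$ run from $1$ to $T$ unless stated otherwise.

### A.1 Proof of Lemma 5.1

Let $x$ have fixed coordinate magnitudes and independent uniform signs. Adding one coordinate of $x$ at a time changes the expectation of $F$ by at most $Lx_i^2/2$ in absolute value, since the linear term has mean zero. Thus
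$$|\mathbb EF(\theta+x)-F(\theta)|\le L\|x\|^2/2. \tag{11}$$

(a) Apply (11) to $\mu z$, conditionally on its coordinate magnitudes, to get the first bound. The function $F-F_\mu$ then has oscillation at most $L\mu^2$ and a $2\Lambda$-Lipschitz gradient. By (10), $\|\nabla F-\nabla F_\mu\|^2\le4\Lambda L\mu^2$.

(b) The first $d$ coordinates of a uniform point of $\mathbb S^{d+1}$ are uniform on $\mathbb B^d$. By the Poincaré inequality on $\mathbb S^{d+1}$, a $K$-Lipschitz function of $z$ has variance at most $K^2/(d+1)$. Apply this to each $\nabla_iF(\theta+\mu z)$, which has mean $\nabla_iF_\mu(\theta)$ and $K=\mu L$.

(c) Write $\theta=\theta_{t-1}$ and $\phi(u)=F(\theta+\mu u)-F(\theta)-\mu\langle\nabla F_\mu(\theta),u\rangle$. On $\mathbb B^d$ we have $|\partial_i\phi|\le2L\mu^2$, so flipping the sign of $u_i$ changes $\phi$ by at most $4L\mu^2|u_i|$.

Condition on the coordinate magnitudes of $u$. The Efron–Stein inequality gives $\operatorname{Var}\phi\le4L^2\mu^4$, and (11) gives $|\mathbb E\phi|\le L\mu^2/2$. The difference of values in (1) therefore has second moment at most
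$$4\sigma^2+2\mu^2\|\nabla F_\mu(\theta)\|^2/d+9L^2\mu^4 .$$
Multiply by $d^2/\mu^2$. ∎

### A.2 Proof of Lemma 5.2

Let $\gamma=1-\beta_2$, so that $w_t=\beta_2w_{t-1}+\gamma(m_t^2+\zeta)$. Define
$$x_t=(w_t-W)_+,\qquad b_t=\frac{(m_t^2+\zeta-W)_+}{\sqrt{w_t}},\qquad \varphi(x)=\sqrt{x+W}-\sqrt W .$$
Then $x_0=0$, $\varphi(x_t)=(\sqrt{w_t}-\sqrt W)_+$ and $x_t\le\beta_2x_{t-1}+\gamma b_t\sqrt{w_t}$. If $x_t>\beta_2x_{t-1}$, then $w_t=x_t+W$ and
$$\varphi(x_t)-\varphi(\beta_2x_{t-1})\le\frac{x_t-\beta_2x_{t-1}}{\sqrt{w_t}}\le\gamma b_t .$$
Otherwise the left side is nonpositive. Since $\varphi(x)/\sqrt x$ is increasing, in both cases
$$\varphi(x_t)\le\sqrt{\beta_2}\,\varphi(x_{t-1})+\gamma b_t .$$
Summing and using $\gamma/(1-\sqrt{\beta_2})\le2$ proves (5). As $W\ge\zeta$, the recursion also gives $\varphi(x_N)\le\gamma\sum_{t\le N}m_t^2/\sqrt{w_t}$.

If $\beta_2\le1/2$, then $m_t^2/w_t\le2$ and (6) follows. Otherwise we use the standard logarithmic telescoping (Défossez et al., 2020):
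$$\frac{\gamma m_t^2}{w_t}\le1-\frac{\beta_2w_{t-1}}{w_t}\le\ln\frac{w_t}{\beta_2w_{t-1}}\le\ln\frac{w_t}{w_{t-1}}+2\gamma .$$
Sum over $t\le N$, use $\ln(w_N/W)\le2\varphi(x_N)/\sqrt W$, and divide by $\gamma$. ∎

Taking $W=\omega$ in (5) and summing over coordinates gives
$$\sum_{t,i}(Q_{t,i}^{-1}-1)_+\le2A_T/\omega. \tag{12}$$

### A.3 Proof of Lemma 5.3

If $\zeta\ge\epsilon^2/d$, then $Q_{t,i}\le\sqrt2$ and $B_N\le\sqrt2A_N$. Otherwise $d\omega\le2\epsilon^2$. In that case, take $W=\omega$ in (6), multiply by $\omega$, sum over coordinates and use (4). This gives $B_N\le3Td\omega+2A_N$, proving the first claim.

By Lemma 5.1(a), $F_\mu(\theta_0)-\inf F_\mu\le2\Delta$, so $\|h_1\|^2\le4\Lambda\Delta$. The lag satisfies
$$\ell_t=-\beta_1^th_1-\sum_{j<t}\beta_1^{t-j}(h_{j+1}-h_j).$$
Young's convolution inequality yields
$$\sum_{t\le N}\|\ell_t\|^2\le\frac{8\kappa\Delta}\lambda+\frac2{\alpha^2}\sum_{t<N}\|h_{t+1}-h_t\|^2\le\frac{8\kappa\Delta}\lambda+2\kappa^2B_N. \tag{13}$$
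By smoothness,
$$F_\mu(\theta_N)-\inf F_\mu+\lambda\sum_{t\le N}\langle h_t,p_t\rangle\le2\Delta+\frac{\lambda\kappa\alpha}2B_N. \tag{14}$$
Since $h_t=m_t-n_t-\ell_t$,
$$\langle h_t,p_t\rangle\ge\langle m_t,p_t\rangle-\tfrac18\|p_t\|^2-4\|n_t\|^2-4\|\ell_t\|^2 .$$
Combining these, and using $\frac18+8\kappa^2+\frac\kappa2\le\frac3{16}$, we get
$$F_\mu(\theta_N)-\inf F_\mu+\lambda A_N\le3\Delta+4\lambda\sum_{t\le N}\|n_t\|^2+\tfrac3{16}\lambda B_N .$$
Insert the first claim and $\lambda T\epsilon^2\le2\Delta$. ∎

### A.4 Proof of Thm. 5.4

The bound on $T$ follows from (3). We show by induction that $\mathbb EF_\mu(\theta_N)-\inf F_\mu\le16\Delta$ for $N\le T$. This holds for $N=0$.

Suppose it holds at all times before $N$. Then (10) and Lemma 5.1(c) give $\mathbb E\|e_t\|^2\le\epsilon^2/\alpha$ for $t\le N$. The $e_t$ are martingale differences and $\alpha^2/(1-\beta_1^2)\le\alpha$, so $\mathbb E\|n_t\|^2\le\epsilon^2$ for $t\le N$. Lemma 5.3 now gives
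$$\mathbb EF_\mu(\theta_N)-\inf F_\mu+\tfrac\lambda2\mathbb EA_N\le8\Delta+4\lambda T\epsilon^2\le16\Delta,$$
which closes the induction.

It follows that $\mathbb EA_T\le32T\epsilon^2$ and $\mathbb EB_T\le70T\epsilon^2$. By (13), $\sum_t\mathbb E\|m_t-h_t\|^2\lesssim T\epsilon^2$. Moreover,
$$\|m_t\|_1^2\le\langle m_t,p_t\rangle\sum_iQ_{t,i}^{-1},\qquad \|m_t\|^2\le\langle m_t,p_t\rangle\max_iQ_{t,i}^{-1}.$$
By (12), the expected time average of $\sum_iQ_{t,i}^{-1}$ is at most $d+64\epsilon^2/\omega\le65d$, and that of $\max_iQ_{t,i}^{-1}$ is at most $1+64\epsilon^2/\omega$. Cauchy–Schwarz gives both claimed bounds for the time average of $m_t$, and hence for that of $h_t$. Lemma 5.1(b) transfers them to $\nabla F(\hat\theta)$. ∎

### A.5 Proof of Lemma 5.5

**Step 1: noise estimates.** Define
$$q=\frac{\bar\sigma^2}{C^2}\le1,\qquad S^2=\frac{32dC^2}{\mu^2},\qquad s^2=qS^2,\qquad \nu^2=\alpha s^2=\frac{\rho^2\epsilon^2}{\sqrt d}.$$
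From (7) and $\epsilon^2\le2CL$ we have $\bar\sigma^4\ge\epsilon^2C^3/(2L)$. Therefore
$$\alpha\le q^3/(8d^{3/2}). \tag{15}$$
Condition on $\mathcal F_{t-1}$, and let $y$ be the difference of values in (1). We have $|y|\le2C$, and $\|\nabla F\|^2\le4C\Lambda$ by (10). With $\vartheta=\epsilon d^{1/4}/\sqrt{CL}$,
$$\mathbb E[y^2\mid u_t]\le4\min\{C^2,\sigma^2+C^2\vartheta^2\}\le4\min\{C^2,\sigma^2+C^2\vartheta\}=4\bar\sigma^2 .$$
Thus $\mathbb E[y^{2j}\mid u_t]\le q(2C)^{2j}$ for $j\ge1$. On the sphere, $\mathbb E\langle x,u_t\rangle^{2j}\le(2j-1)!!\,\|x\|^{2j}/d^j$. Symmetrization and the series of $\cosh$ give
$$\mathbb E[e^{\langle x,e_t\rangle}\mid\mathcal F_{t-1}]\le\mathbb E[\cosh(2\langle x,g_t\rangle)\mid\mathcal F_{t-1}]\le1+q\big(e^{S^2\|x\|^2/4}-1\big).$$
In particular,
$$\mathbb E[e^{\langle x,e_t\rangle}\mid\mathcal F_{t-1}]\le\begin{cases}e^{S^2\|x\|^2/2}&\text{for all }x,\\ e^{s^2\|x\|^2/2}&\text{for }\|x\|\le1/S.\end{cases} \tag{16}$$
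By (15), $\alpha/\nu\le1/S$. Iterating the second case gives
$$\mathbb Ee^{|n_{t,i}|/\nu}\le2\sqrt e. \tag{17}$$
Hence $\mathbb E\|n_t\|^2\lesssim d\nu^2$, and Lemma 5.3 yields the preliminary bound
$$\mathbb EA_T+\mathbb EB_T\lesssim T\sqrt d\,\rho^2\epsilon^2. \tag{18}$$

**Step 2: a fixed quadratic form.** For $j\le0$, put $e_j=p_j=0$, $\theta_j=\theta_0$ and $\mathcal F_j=\mathcal F_0$. Fix $t,k\ge1$, condition on $\mathcal F_{t-k}$, and set
$$Z=Z_{t,k}=\sum_{j=t-k+1}^te_j,\qquad \mathcal E=\big\{\|Z\|+2d^{1/4}s\sqrt k\le2ks^2/S\big\}.$$
Let $M$ be a fixed matrix satisfying (8), and let $\chi\sim N(0,M/(2ks^2))$ be independent of $Z$. Gaussian tilting gives
$$\mathbb E_\chi\big[e^{\langle\chi,Z\rangle}\mathbf 1_{\|\chi\|\le1/S}\big]=\exp\Big(\frac{Z^\top MZ}{4ks^2}\Big)\,\mathbb P_\chi\Big(\Big\|\chi+\frac{MZ}{2ks^2}\Big\|\le\frac1S\Big).$$
By Markov's inequality, $\|\chi\|\le d^{1/4}/(s\sqrt k)$ with probability at least $1/2$. So on $\mathcal E$, the probability on the right is at least $1/2$. By (16), the expectation over $Z$ of the left side is at most
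$$\mathbb E_\chi e^{ks^2\|\chi\|^2/2}=\det(I-M/2)^{-1/2}\le e^{\sqrt d/2}.$$
Consequently,
$$\mathbb E\exp\Big(\mathbf 1_{\mathcal E}\frac{Z^\top MZ}{4ks^2}\Big)\le1+2e^{\sqrt d/2}\le e^{2\sqrt d}. \tag{19}$$
The first case of (16) gives $\mathbb E\|Z\|^4\lesssim(dkS^2)^2$. By the definition of $\mathcal E$,
$$\mathbb E\big[\|Z\|^2\mathbf 1_{\mathcal E^c}\big]\le\frac{S^2}{4k^2s^4}\,\mathbb E\Big[\|Z\|^2\big(\|Z\|+2d^{1/4}s\sqrt k\big)^2\Big]\lesssim\frac{d^2s^2}{q^3}. \tag{20}$$

**Step 3: decoupling the Hessian.** Let $\Pi=N(\theta_{t-k},\mu^2I/d)$. Given the run and $\tau$, the point $Y_t$ is uniform on the ball of radius $\mu$ around $x=\theta_{t-1}+\tau(\theta_t-\theta_{t-1})$. By the volume formula for the ball, its relative entropy with respect to $\Pi$ is at most
$$\ln\Gamma\Big(\frac d2+1\Big)-\frac d2\ln\frac d2+\frac d2+\frac{d\|x-\theta_{t-k}\|^2}{2\mu^2}\le\sqrt d+\frac{d\lambda^2k}{2\mu^2}\sum_{j=t-k+1}^t\|p_j\|^2 .$$
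Here Stirling's inequality bounds the first three terms by $\frac12\ln(\pi d)+\frac1{6d}\le\sqrt d$, and Cauchy–Schwarz bounds the last.

We use the Donsker–Varadhan inequality $\mathbb E_P\Phi\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^\Phi$. Take $P$ to be the joint law of the run, $\tau$ and $Y_t$, conditional on $\mathcal F_{t-k}$. Under $P'$, the run and $\tau$ have the same law, but $Y_t\sim\Pi$ is independent of them. Take $\Phi=\mathbf 1_{\mathcal E}Z^\top M(Y_t)Z/(4ks^2)$, so that (19) applies under $P'$. Adding (20), taking full expectations and summing over $t$ gives
$$\sum_t\mathbb E\big[Z_{t,k}^\top M(Y_t)Z_{t,k}\big]\lesssim ks^2\Big(T\sqrt d+\frac{d\lambda^2k^2}{\mu^2}\mathbb EB_T\Big)+\frac{Td^2s^2}{q^3}.$$

**Step 4: averaging over windows.** The weights $\pi_k=\alpha\beta_1^{k-1}$, $k\ge1$, sum to one and satisfy
$$n_t=\sum_k\pi_k\,\alpha Z_{t,k},\qquad \sum_k\pi_kk=\frac1\alpha,\qquad \sum_k\pi_kk^3\le\frac6{\alpha^3}.$$
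By convexity of the quadratic form,
$$\sum_t\mathbb EJ_t\lesssim\nu^2\Big(T\sqrt d+\frac{d\lambda^2}{\mu^2\alpha^2}\mathbb EB_T+\frac{T\alpha d^2}{q^3}\Big).$$
We have $d\lambda^2/(\mu\alpha)^2=\kappa^2\rho^2/\epsilon^2\le1/(\rho\epsilon)^2$. By (18) and (15), the bracket is $O(T\sqrt d)$. Since $\nu^2\sqrt d=\rho^2\epsilon^2$, the lemma follows. ∎

### A.6 Proof of Thm. 5.6

We keep the notation of Appx. A.5. Put $\iota=\ln(8dCL/\epsilon^2)$, so that $e^\iota\ge4d$. By (9), $\zeta\ge\epsilon^2$. Thus (4) holds, and $Q_{t,i}^2\le1+\epsilon^2/(d\zeta)\le2$. Define
$$r_t=p_t-n_t=Q_ta_t+(Q_t-I)n_t,\qquad U_t=\langle a_t,Q_ta_t\rangle,$$
$$X_{t,i}=\frac{(1-Q_{t,i})^2}{Q_{t,i}},\qquad R_t=\sum_iX_{t,i}n_{t,i}^2 .$$
All these variables are bounded under Assump. 3. By $Q_{t,i}\le\sqrt2$ and Cauchy–Schwarz,
$$\|r_t\|^2\le3(U_t+R_t),\qquad \langle a_t,r_t\rangle\ge U_t-\sqrt{U_tR_t}\ge\tfrac12(U_t-R_t). \tag{21}$$

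**Step 1: the effect of normalization on the noise.** Considering $Q_{t,i}\le1$ and $Q_{t,i}>1$ separately gives $X_{t,i}\le(Q_{t,i}^{-1}-1)_++\epsilon^2/(d\zeta)$. By (12) and (18),
$$\sum_{t,i}\mathbb EX_{t,i}\lesssim T\sqrt d\,\rho^2\epsilon^2/\zeta .$$
Also $|m_{t,i}|\le2Cd/\mu$, so $Q_{t,i}^{-1}\le1+2Cd/(\mu\epsilon)$ and $X_{t,i}\le\rho e^\iota$ surely. By (17),
$$\mathbb E\big[n_{t,i}^2\mathbf 1_{|n_{t,i}|>6\iota\nu}\big]\lesssim\nu^2e^{-3\iota}.$$
Splitting at this threshold, and using (9) and $\sqrt d\rho^3\le e^{2\iota}$, we obtain
$$\sum_t\mathbb ER_t\lesssim\frac{T\iota^2\rho^4\epsilon^4}\zeta+T\sqrt d\,\rho^3\epsilon^2e^{-2\iota}\lesssim T\epsilon^2. \tag{22}$$

**Step 2: lag and correlation.** Since $\nabla F$ is Lipschitz, $H$ is its weak derivative, and $\nabla^2F_\mu(\theta)=\mathbb E_zH(\theta+\mu z)$. Therefore
$$h_{t+1}-h_t=-\lambda\,\mathbb E_{\tau,z}[H(Y_t)]\,p_t .$$
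At every point, the matrices $H$ and $M$ satisfy
$$\|Hp_t\|^2\le\Lambda^2p_t^\top Mp_t,\qquad |n_t^\top Hp_t|\le\tfrac\Lambda2\big(n_t^\top Mn_t+p_t^\top Mp_t\big),$$
and $p_t^\top Mp_t\le2n_t^\top Mn_t+2\|r_t\|^2$. With $D_t=J_t+\|r_t\|^2$, it follows that
$$\|h_{t+1}-h_t\|^2\le2\lambda^2\Lambda^2D_t,\qquad |\langle h_{t+1}-h_t,n_t\rangle|\le2\lambda\Lambda D_t .$$
The first estimate and (13) give
$$\sum_t\|\ell_t\|^2\le T\epsilon^2+4\kappa^2\sum_tD_t. \tag{23}$$
Let $c_t=\mathbb E\langle h_t,n_t\rangle$. Then $c_1=0$. Because $h_{t+1}$ is $\mathcal F_t$-measurable,
$$c_{t+1}=\beta_1\big(c_t+\mathbb E\langle h_{t+1}-h_t,n_t\rangle\big).$$
The second estimate thus gives
$$\sum_t|c_t|\le2\kappa\sum_t\mathbb ED_t. \tag{24}$$

**Step 3: descent.** By (14), (15) and (18), $\sum_t\mathbb E\langle h_t,p_t\rangle\le O(T\epsilon^2)$. On the other hand, (21) and $|\langle\ell_t,r_t\rangle|\le3\|\ell_t\|^2+\|r_t\|^2/12$ give
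$$\langle h_t,p_t\rangle=\langle h_t,n_t\rangle+\langle a_t,r_t\rangle-\langle\ell_t,r_t\rangle\ge\langle h_t,n_t\rangle+\tfrac14U_t-\tfrac34R_t-3\|\ell_t\|^2 .$$
Summing and using (21)–(24),
$$\frac14\sum_t\mathbb EU_t\le O(T\epsilon^2)+(2\kappa+12\kappa^2)\sum_t\mathbb E[J_t+3U_t+3R_t].$$
Here $3(2\kappa+12\kappa^2)\le1/8$, and $\kappa\sum_t\mathbb EJ_t\lesssim T\epsilon^2$ by Lemma 5.5. Absorbing the $U_t$ term and returning to (23) yields
$$\sum_t\mathbb EU_t\lesssim T\epsilon^2,\qquad \sum_t\mathbb E\|\ell_t\|^2\lesssim T\epsilon^2. \tag{25}$$

**Step 4: removing the weights.** We have $(m_{t,i}^2+\zeta-4\omega)_+\le2a_{t,i}^2+2n_{t,i}^4/\omega$. By (17) and (9),
$$\sum_i\frac{\mathbb En_{t,i}^4}\omega\lesssim\frac{d\nu^4}\omega=\frac{\rho^4\epsilon^4}\omega\le\epsilon^2 .$$
Applying (5) with $W=4\omega$ gives
$$\sum_{t,i}\mathbb E(Q_{t,i}^{-1}-2)_+\lesssim\frac1\omega\Big(\sum_t\mathbb EU_t+T\epsilon^2\Big)\lesssim T .$$
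Hence $\sum_t\mathbb E\max_iQ_{t,i}^{-1}\lesssim T$. Since $\|h_t\|\le(U_t\max_iQ_{t,i}^{-1})^{1/2}+\|\ell_t\|$, Cauchy–Schwarz and (25) give $\frac1T\sum_t\mathbb E\|h_t\|\lesssim\epsilon$. The two conclusions follow from Lemma 5.1(b) and (a), respectively. ∎

### A.7 Proof of Thm. 5.7

Take $T$ large, and set
$$s=T^{1/8},\qquad b=T^{-3/8},\qquad \delta=\frac{T^{-1/8}}{60},\qquad X=\eta T(1-\beta_1^T),\qquad R=\frac{14X\delta}s .$$
Then $\zeta+v_0\le b^2$, $b\le\delta/2$, $b^2/s^2=1/T$ and $\delta^2/s=b/3600$. For $1\le k\le T$, concavity and $\beta_2\le1-1/T$ give
$$1-\beta_1^k\ge\frac kT(1-\beta_1^T),\qquad 1-\beta_2^k\ge\frac k{2T}. \tag{26}$$

**Step 1: a large radius.** Suppose $\mu>1/(2s)$. Let $P=\mu/\lceil\mu\rceil\in[1/(2s),1]$, and take
$$f=F=\Big(\frac P{2\pi}\Big)^2\sin\frac{2\pi\theta}P .$$
This problem lies in $\mathcal P$, and every finite difference vanishes. The method stays at $0$, where $F'(0)\ge1/(4\pi s)$. From now on, assume $\mu\le1/(2s)$.

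**Step 2: simulating history-dependent noise.** For $u=\pm1$, write $D_uF(\theta)=u(F(\theta+\mu u)-F(\theta))/\mu$. A *strategy* assigns numbers $g_o^-<g_o^+$ to each word $o$ of length less than $T$ over $\{-,+\}$. Feeding the numbers along $o$ to ZO-AdaMM determines an iterate $\theta_o$. Call the strategy *admissible* if, for all $o$ and $u$,
$$0<\big(g_o^+-D_uF(\theta_o)\big)\big(D_uF(\theta_o)-g_o^-\big)<\mu^{-2}.$$
An admissible strategy defines a process: at $o$, draw $u$ uniformly, and then draw $g\in\{g_o^-,g_o^+\}$ with mean $D_uF(\theta_o)$. The product above is the conditional variance of $g$. We claim that an oracle satisfying Assump. 2 with $\sigma=1$ reproduces the average gradient norm of this process to arbitrary accuracy.

Since $\zeta>0$, the next iterate is a nonconstant real-analytic function of the next input $g$. Only countably many inputs therefore send it to a given residue modulo $\mu$. Working down the finite tree, we can perturb the $g_o^\pm$ arbitrarily little so that all the $\theta_o$ are distinct modulo $\mu$. Admissibility is an open condition, and the expected average gradient norm is continuous in these numbers.

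Now let $\xi\sim\mathrm{Unif}[0,1]$ generate the two-point variables $g_o(u,\xi)$, and define
$$f(\theta_o+\mu u;\xi)=F(\theta_o)+\mu u\,g_o(u,\xi),$$
with $f=F$ elsewhere. The modified points are distinct, and none equals any $\theta_o$. Thus $f$ has mean $F$ and variance below one, and (1) returns $g_o(u,\xi)$ at $\theta_o$. This proves the claim, so it suffices to construct strategies.

**Step 3: freezing the iterate.** Suppose $|F'|\le\delta$ everywhere. The *freezing mode* uses $g^\pm=\pm s$, which is admissible at every point. Suppose it starts after step $t_0$, and condition on a history with $|g_j|\le2\delta$ for $j\le t_0$. Then $v_{t_0+k}$ is deterministic, and it is at least $s^2k/(2T)$ by (26).

The past inputs and the conditional means of the new inputs contribute at most $2\delta(1-\beta_1^T)$ to $|m_{t_0+k}|$. Their total contribution to the displacement is at most
$$2\eta\delta(1-\beta_1^T)\sum_{k\le T}\frac{\sqrt{2T/k}}s\le\frac{6X\delta}s .$$
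The centered input at time $t_0+j$ has variance at most $s^2$. It enters the displacement with a deterministic coefficient of size at most $\eta(1-\beta_1^T)\sqrt{2T/j}/s$. These martingale terms have total standard deviation at most $X\sqrt{2(1+\ln T)/T}$, which is below $X\delta/s$ for large $T$. Hence $\mathbb E|\theta_t-\theta_{t_0}|\le R/2$, and
$$\mathbb P\big(|\theta_t-\theta_{t_0}|\le R\big)\ge\tfrac12\qquad\text{for each }t_0\le t<T. \tag{27}$$

**Step 4: the case $R\le1/(2\delta)$.** Let $F'=-\delta$ on $(-\infty,R]$ and $F'=0$ on $[R+1,\infty)$, with linear interpolation between. Then $F'$ is $1$-Lipschitz and $F(0)-\inf F\le1$. Freeze from the start. By (27), the average gradient norm is at least $\delta/2$.

**Step 5: the case $R>1/(2\delta)$.** We first drive the iterate uphill. If $b\le-g_j\le\bar g$ for all $j\le t$, then $v_t+\zeta\le2\bar g^2$, and (26) gives
$$\theta_t-\theta_{t-1}\ge\frac{Xt}{T^2}\cdot\frac b{\sqrt2\,\bar g}. \tag{28}$$
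Let $x_1$ be the position reached after $t_1=\lceil T/4\rceil$ inputs equal to $-b$. Summing (28) gives $x_1\ge X/46$. Define $F(0)=0$ and
$$F'=\begin{cases}0&\text{on }(-\infty,-2]\cup[x_1+5R,\infty),\\ b&\text{on }[-1,x_1+1],\\ -\delta&\text{on }[x_1+R,x_1+4R],\end{cases}$$
with linear interpolation between. The ascent from $0$ to $x_1$ is at least $bX/46$. The later descent is at most $5R\delta=70bX/3600<bX/46$. Therefore $F(0)-\inf F\le2b\le1$. Moreover $|F'|\le\delta$, the derivative $F'$ is $1$-Lipschitz, and on $[-1,\infty)$ its Lipschitz constant is at most $4\delta/R\le8\delta^2$.

At a point $\theta\ge0$, the *climbing mode* uses
$$g^-=F'(\theta)-2b,\qquad g^+=g^-+s^2/b .$$
Since $|D_uF(\theta)-F'(\theta)|\le4\delta^2\mu\le b$, we have $D_uF(\theta)-g^-\in[b,3b]$. The mode is therefore admissible, with variance at most $3s^2<\mu^{-2}$. The value $g^+$ has probability at most $3b^2/s^2=3/T$.

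The strategy climbs until $g^+$ occurs or the iterate is at least $x_1+2R$, and freezes afterwards. Consider the path on which climbing returns only $g^-$. Its inputs satisfy $b\le-g_j\le2\delta$, so the iterates increase, and $\theta_{t_1}=x_1$. For climbing steps $t>t_1$, (28) and the bound $v_t\ge b^2/8$ from (26) give
$$\frac{21R}T\le\frac{Xb}{12T\delta}\le\theta_t-\theta_{t-1}\le\frac{6X\delta}{Tb}\le R .$$
On this path, climbing thus ends at a time $t_0\le T/2$ with $\theta_{t_0}\in[x_1+2R,x_1+3R]$. The path has probability at least $(1-3/T)^{T/2}\ge e^{-2}$. Conditionally on it, (27) shows that $|F'(\theta_t)|=\delta$ with probability at least $1/2$, for each $t_0\le t<T$. The average gradient norm is therefore at least $e^{-2}\delta/4$.

Step 2 converts the strategies of Steps 4 and 5 into problems in $\mathcal P$, which completes the proof. ∎
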